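# Sharp convergence of the implicit midpoint rule for nonexpansive mappings with variable steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit midpoint rule with arbitrary steps $t_n\in(0,1)$ for nonexpansive mappings that have a fixed point. In Hilbert spaces, the rule always converges weakly to a fixed point if and only if $\sum t_n=\infty$, and a single example defeats norm convergence for all such steps. As soon as $\sigma_n=\sum_{k<n}2t_k/(2-t_k)\ge14$, we determine the worst-case residual in Hilbert spaces exactly. It is attained by a plane rotation and is asymptotic to $1/\sqrt{e\sigma_n}$ times the initial distance to the fixed points. With other thresholds, we also obtain the exact worst case when the midpoint is replaced by another convex combination, which includes the Krasnoselskii–Mann method with variable steps. On a bounded closed convex subset $C$ of any Banach space, the residual of the midpoint rule is at most $\operatorname{diam}C/\sqrt{\pi(\sigma_n-2)}$ when $\sigma_n>2$.

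2020 *Mathematics Subject Classification.* 47H09, 47J26, 65J15.

*Key words and phrases.* Implicit midpoint rule, nonexpansive mapping, weak convergence, worst-case rate.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert or Banach space, and let $T:C\to C$ be nonexpansive, with fixed point set $Fix(T)$. The classical way to approximate a fixed point is the Krasnoselskii–Mann (KM) method

$$x_{n+1}=(1-t_n)x_n+t_nTx_n. \tag{1.1}$$

Alghamdi, Alghamdi, Shahzad and Xu [2] introduced a semi-implicit counterpart, the implicit midpoint rule (IMR)

$$x_{n+1}=(1-t_n)x_n+t_nT\Big(\frac{x_n+x_{n+1}}2\Big). \tag{1.2}$$

Throughout, $x_0\in C$ and $t_n\in(0,1)$. There are two basic results on (1.2), both for Hilbert spaces and mappings with a fixed point.

**Theorem 1.1** ([2]). *IMR converges weakly to a fixed point if $\liminf t_n>0$.*

**Theorem 1.2** (Xu [16]). *IMR converges weakly to a fixed point if $\sum t_n(1-t_n)=\infty$.*

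Later work treats uniformly convex Banach spaces [17], hyperbolic spaces [8], and modified rules that converge strongly [18]. Xu [16] asked whether IMR itself converges strongly, how its speed compares with that of KM, and what the Banach space version of Theorem 1.2 is. He also asked about the more general rule

$$x_{n+1}=(1-t_n)x_n+t_nT\big(\lambda x_n+(1-\lambda)x_{n+1}\big). \tag{1.3}$$

We fix $\lambda\in(0,1]$, so that (1.3) contains both IMR ($\lambda=\frac12$) and KM ($\lambda=1$). Each step is well defined by the contraction principle.

The closest quantitative results concern KM. In a Hilbert space, put $d=\operatorname{dist}(x_0,Fix(T))$. The standard estimate for variable steps is
$$\|x_n-Tx_n\|^2\le d^2\Big/\sum_{k<n}t_k(1-t_k);$$
see [6]. For a constant step $t$ with $\frac12\le t<\frac12(1+\sqrt{n/(n+1)})$, Lieder [14, Theorem 4.9] proved the tight bound $d^2n^n/((n+1)^{n+1}t(1-t))$; see also [1]. The case $t=\frac12$ is the theorem of Gu and Yang [10] on the proximal point algorithm, whose extremal example is a plane rotation. In normed spaces, Cominetti, Soto and Vaisman [6], following Baillon and Bruck [3], proved
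$$\|x_n-Tx_n\|\le\operatorname{diam}C\Big/\sqrt{\pi\textstyle\sum_{k<n}t_k(1-t_k)},$$
and this constant is optimal [4]. We know of no published exact Hilbert space rate for either (1.1) or (1.2) with general variable steps.

To state our results, put

$$b_k=\frac{t_k}{1-(1-\lambda)t_k},\qquad a_k=\lambda b_k,\qquad c_k=(1-\lambda)b_k,\qquad \mu=\frac{1-\lambda}{\lambda^2},$$

$$\sigma_n=\sum_{k<n}\frac{t_k(1-\lambda t_k)}{(1-(1-\lambda)t_k)^2},\qquad \Pi_n(\rho)=\prod_{k<n}\frac{1-a_k(1-a_k)\rho}{1+c_k(1+c_k)\rho}\quad(0\le\rho\le4).$$

For IMR we have $\mu=2$ and $\sigma_n=\sum_{k<n}2t_k/(2-t_k)$. For KM we have $\mu=0$ and $\sigma_n=\sum_{k<n}t_k(1-t_k)$. If $\lambda<1$, then $\sigma_n\to\infty$ if and only if $\sum t_n=\infty$.

**Theorem 1.3.** *Let $C$ be a closed convex subset of a Hilbert space, let $T:C\to C$ be nonexpansive with a fixed point, and let $\{x_n\}$ be generated by (1.3).*

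(i) *If $\sigma_n\to\infty$, then $\{x_n\}$ converges weakly to a fixed point. If $\{\sigma_n\}$ is bounded, this conclusion fails for a rotation of the plane. For IMR the exact condition is therefore $\sum t_n=\infty$.*

(ii) *There is a number $\Theta$, independent of $C$, $T$ and $x_0$, such that whenever $\sigma_n\ge\Theta$,*

$$\|x_n-Tx_n\|^2\le W_n\operatorname{dist}(x_0,Fix(T))^2,\qquad W_n:=\max_{0\le\rho\le4}\rho\,\Pi_n(\rho). \tag{1.4}$$

*For each such $n$, equality holds for a rotation of the plane, and*

$$\frac1{e(\sigma_n+\frac14)}\le W_n\le\frac1{e(\sigma_n-\mu)}. \tag{1.5}$$

*For IMR one can take $\Theta=14$. In general $\Theta$ is given by (2.7). It can be chosen to depend only on $\lambda$ when $\lambda<1$, while for $\lambda=1$ it depends on the initial steps.*

(iii) *There are a nonexpansive $T:\ell^2\to\ell^2$ with a fixed point and a point $x_0$, depending only on $\lambda$, such that $\{x_n\}$ fails to converge in norm for every step sequence with $\sum t_n=\infty$.*

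Part (i) covers steps that escape both Theorems 1.1 and 1.2, such as $t_{2n}=1-(n+2)^{-2}$, $t_{2n+1}=(n+2)^{-2}$. It is the easy part. The main point is (ii), which needs no monotonicity or regularity of the steps. The same function $\Pi_n$ governs the residual in Banach spaces.

**Theorem 1.4.** *Let $C$ be a closed convex subset of a Banach space $X$, let $T:C\to C$ be nonexpansive, and let $\{x_n\}$ be generated by (1.3).*

(i) *Let $D=\operatorname{diam}C$ if $C$ is bounded, or $D=2\operatorname{dist}(x_0,Fix(T))$ if $T$ has a fixed point. Then*

$$\|x_n-Tx_n\|\le DI_n,\qquad I_n:=\frac1{2\pi}\int_0^4\sqrt{\frac{4-\rho}{\rho}}\;\Pi_n(\rho)\,d\rho, \tag{1.6}$$

*and $I_n\le1/\sqrt{\pi(\sigma_n-\mu)}$ when $\sigma_n>\mu$. With $D=\operatorname{diam}C$, the bound (1.6) is optimal within a factor $2$ for all steps and all $n$.*

(ii) *Suppose that $X$ is reflexive with Opial's property, or uniformly convex with a Fréchet differentiable norm. If $Fix(T)\neq\emptyset$ and $\sigma_n\to\infty$, then $\{x_n\}$ converges weakly to a fixed point.*

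For $\lambda=1$, Theorem 1.4 recovers the estimate of [6] and the convergence theorem of Reich [15].

Our proof of (1.6) extends the random walk method of [3, 6] to implicit steps. The proof of (1.4) adds up nonexpansiveness inequalities with nonnegative weights, as in performance estimation [7, 10, 14]. In [10] only consecutive iterates are compared with each other. Here all pairs are compared, and the weights come from the inverse of an explicit matrix.

Failure of norm convergence for KM goes back to Genel and Lindenstrauss [9]. We transfer Hundal's example [12] to (1.3), much as Güler [11] transferred a continuous-time example to the proximal point algorithm.

## 2. Proofs of the main results

Put $s_k=1+c_k-a_k$ and $S=\max\{1,(1-\lambda)/\lambda\}$. The definitions give

$$0<a_k<1,\qquad 0\le c_k\le S,\qquad 0<s_k\le S,\qquad c_k(1+c_k)\le\mu\le2S^2,\qquad \sigma_n=\sum_{k<n}b_ks_k.$$

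For a given $\rho$ we write $K_k=1-a_k(1-a_k)\rho$ and $L_k=1+c_k(1+c_k)\rho$. Then $L_k-K_k=\rho b_ks_k$.

### 2.1. Properties of the method (1.3)

This subsection applies in any Banach space.

**Lemma 2.1.** *Let $y_k=\lambda x_k+(1-\lambda)x_{k+1}$ and $u_k=y_k-Ty_k$. Then*

$$x_k=y_k+c_ku_k,\qquad x_{k+1}=y_k-a_ku_k. \tag{2.1}$$

*The maps $x_k\mapsto y_k$ and $x_k\mapsto x_{k+1}$ are nonexpansive and fix every point of $Fix(T)$.*

*Proof.* By (1.3), $x_k-x_{k+1}=t_k\big((1-\lambda)(x_k-x_{k+1})+u_k\big)$. Hence $x_k-x_{k+1}=b_ku_k$, which gives (2.1). The remaining assertions follow on writing (2.1) as $(1+c_k)y_k=x_k+c_kTy_k$ and $x_{k+1}=(1-a_k)y_k+a_kTy_k$. ∎

**Lemma 2.2.** *For $0\le\rho<4$,*

$$\exp\Big(-\frac{\sigma_n\rho}{1-\rho/4}\Big)\le\Pi_n(\rho)\le(1+\mu\rho)^{-\sigma_n/\mu},$$

*where the right side means $e^{-\sigma_n\rho}$ if $\mu=0$. Consequently (1.5) holds when $\sigma_n>\mu$.*

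*Proof.* The lower bound follows from $\log(L_k/K_k)\le(L_k-K_k)/K_k\le\rho b_ks_k/(1-\rho/4)$. For the upper bound, we have
$$K_k\le e^{-a_k(1-a_k)\rho}\le(1+\mu\rho)^{-a_k(1-a_k)/\mu},\qquad L_k\ge(1+\mu\rho)^{c_k(1+c_k)/\mu},$$
the latter by Bernoulli's inequality.

Taking $\rho=1/(\sigma_n+\frac14)$ gives the left half of (1.5). The function $\rho(1+\mu\rho)^{-\sigma_n/\mu}$ is largest at $\rho=1/(\sigma_n-\mu)$. Its value there is $(1-\mu/\sigma_n)^{\sigma_n/\mu}/(\sigma_n-\mu)$, which gives the right half. ∎

We interlace the two sequences by setting $z_{2k}=x_k$ and $z_{2k+1}=y_k$. Then

$$z_i=(1-\alpha_i)z_{i-1}+\alpha_iTz_{i^*}\qquad(i\ge1), \tag{2.2}$$

where $\alpha_i=c_k/(1+c_k)$ and $i^*=i$ if $i=2k+1$, while $\alpha_i=a_k$ and $i^*=i-1$ if $i=2k+2$. Note that $\alpha_i<1$.

Let $Z_0=0$, and let $Z_i$ have independent increments. For odd $i$, the increment equals $l\ge0$ with probability $(1-\alpha_i)\alpha_i^l$. For even $i$, it equals $1$ with probability $\alpha_i$ and $0$ otherwise. In both cases,

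$$\operatorname{law}(Z_i)=(1-\alpha_i)\operatorname{law}(Z_{i-1})+\alpha_i\operatorname{law}(1+Z_{i^*}). \tag{2.3}$$

The variable $Z_{2n}$ has mean $\sum_{k<n}b_k$ and variance $\sigma_n$. Let $(Z_i')$ be an independent copy of $(Z_i)$.

**Lemma 2.3.** *If $\|x_0-Tz_j\|\le D$ for all $j$, then*
$$\|x_n-Tx_n\|\le D\,\mathbb P\big(Z_{2n}-Z'_{2n}\in\{0,1\}\big).$$

*Proof.* For $0\le i\le j$ put, with $\operatorname{sgn}0=0$,
$$\delta(i,j)=\|z_j-z_i\|-D\,\mathbb E\operatorname{sgn}(Z_j-Z_i'),$$
$$\varepsilon(i,j)=\|Tz_j-z_i\|-D\,\mathbb E\operatorname{sgn}(1+Z_j-Z_i').$$
Then $\delta(i,i)=0$ by symmetry, and $\varepsilon(0,j)\le0$ by hypothesis. From (2.2), (2.3) and nonexpansiveness,
$$\delta(i,j)\le(1-\alpha_j)\delta(i,j-1)+\alpha_j\varepsilon(i,j^*)\qquad(i<j),$$
$$\varepsilon(i,j)\le(1-\alpha_i)\varepsilon(i-1,j)+\alpha_i\delta(i^*,j)\qquad(1\le i\le j).$$

We show by induction on $i+j$ that both quantities are nonpositive. Under the induction hypothesis, $M=\max\{\delta(i,j),\varepsilon(i,j),0\}$ satisfies $M\le\alpha M$ for some $\alpha<1$. Thus $M=0$.

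Finally, $\mathbb E\operatorname{sgn}(1+Y)=\mathbb P(Y\in\{0,1\})$ for every symmetric integer-valued $Y$. So $\varepsilon(2n,2n)\le0$ is the assertion. ∎

The next estimate is of the kind used by Kobayashi [13] for difference approximations of evolution equations.

**Lemma 2.4.** *For every integer $l\ge0$,*
$$\|x_n-T^lx_0\|\le\Big(\Big|l-\sum_{k<n}b_k\Big|+\sqrt{\sigma_n}\Big)\|x_0-Tx_0\|.$$

*Proof.* Put $\delta(i,l)=\|z_i-T^lx_0\|-\|x_0-Tx_0\|\,\mathbb E|Z_i-l|$. Clearly $\delta(0,l)\le0$. For $i\ge1$, (2.2) and (2.3) give
$$\delta(i,l)\le(1-\alpha_i)\delta(i-1,l)+\alpha_i\delta(i^*,\max\{l-1,0\}).$$
For $l=0$ this uses $\|Tz_{i^*}-x_0\|\le\|z_{i^*}-x_0\|+\|x_0-Tx_0\|$. Since $\alpha_i<1$, induction on $i+l$ gives $\delta(i,l)\le0$. Now use the mean and variance of $Z_{2n}$. ∎

### 2.2. Proof of Theorem 1.4

(i) Both choices of $D$ satisfy the hypothesis of Lemma 2.3, the second by Lemma 2.1. With $\zeta=1-e^{\mathrm i\theta}$, the characteristic function of $Z_{2n}$ is $\prod_{k<n}(1-a_k\zeta)/(1+c_k\zeta)$. Since $|\zeta|^2=2\operatorname{Re}\zeta=2-2\cos\theta$,

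$$\Big|\prod_{k<n}\frac{1-a_k\zeta}{1+c_k\zeta}\Big|^2=\Pi_n(2-2\cos\theta). \tag{2.4}$$

Fourier inversion and the substitution $\rho=2-2\cos\theta$ give
$$\mathbb P\big(Z_{2n}-Z'_{2n}\in\{0,1\}\big)=\frac1\pi\int_0^\pi(1+\cos\theta)\,\Pi_n(2-2\cos\theta)\,d\theta=I_n.$$
This proves (1.6).

If $\mu>0$ and $r=\sigma_n/\mu>1$, then Lemma 2.2 and the log-convexity of the gamma function yield
$$I_n\le\frac1\pi\int_0^\infty\frac{d\rho}{\sqrt\rho\,(1+\mu\rho)^r}=\frac{\Gamma(r-\frac12)}{\sqrt{\pi\mu}\,\Gamma(r)}\le\frac1{\sqrt{\pi(\sigma_n-\mu)}}.$$
If $\mu=0$, integrate $\rho^{-1/2}e^{-\sigma_n\rho}$ instead.

For the lower bound, let $T$ be the right shift on the set $C$ of probability vectors in $\ell^1$, and let $x_0=(1,0,0,\dots)$. Then $\operatorname{diam}C=2$, and (2.3) shows that $x_n$ is the law of $Z_{2n}$. Hence
$$\|x_n-Tx_n\|_1\ge2\max_lx_n(l)\ge\sum_lx_n(l)\big(x_n(l)+x_n(l+1)\big)=I_n.$$

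(ii) By (i), $\|x_n-Tx_n\|\to0$. By Lemma 2.1, $\|x_n-p\|$ is nonincreasing for each $p\in Fix(T)$. So $\{x_n\}$ is bounded and has weak cluster points.

These cluster points are fixed points. This follows directly from Opial's inequality in the first case, and from Browder's demiclosedness principle [5] in the second.

Let $p,q$ be two of them. Under Opial's property, the existence of $\lim\|x_n-p\|$ and $\lim\|x_n-q\|$ forces $p=q$. In the second case we use Reich's proposition [15]: in a uniformly convex space with a Fréchet differentiable norm, if $x_{n+1}=T_nx_n$ for nonexpansive self-maps $T_n$ of a closed convex set, then $\lim\langle x_n,J(p-q)\rangle$ exists for all common fixed points $p,q$. Here $J$ is the duality map. Lemma 2.1 allows us to apply it, and we obtain $\langle p-q,J(p-q)\rangle=0$. ∎

### 2.3. The weights for the Hilbert space estimate

We may assume that $\sigma_k\ge2S^2$ for some $k$, since otherwise Theorem 1.3(ii) is vacuous with $\Theta=2S^2$. Define

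$$n_*=\min\{k:\sigma_k\ge2S^2\}, \tag{2.5}$$

$$B=\max\Big\{3,\ \sum_{i=1}^{n_*-1}(a_{i-1}+c_i)\Big\}, \tag{2.6}$$

$$\Theta=2S^2+4SB. \tag{2.7}$$

The sum in (2.6) is at most $\sum_{i<n_*-1}b_i+c_{n_*-1}$. For IMR we have $s_i=S=1$, so this is at most $\sigma_{n_*-1}+1<3$, and $\Theta=14$. For any $\lambda<1$ we have $s_i\ge1-\lambda$, so the sum is at most $2S^2/(1-\lambda)+S$.

Fix $n$ with $\sigma_n\ge\Theta$. For $0\le\rho<4$ put

$$\kappa_k=\sum_{i<k}\Big(\frac1{K_i}-\frac1{L_i}\Big)=\sum_{i<k}\frac{\rho b_is_i}{K_iL_i}\ge\frac{\rho\sigma_k}{1+\mu\rho}. \tag{2.8}$$

As a function of $\rho$, the number $\kappa_n$ is continuous, vanishes at $0$, and is at least $1$ at $1/(\sigma_n-\mu)$. We can therefore fix $\rho$ with
$$0<\rho\le\frac1{4SB},\qquad 0=\kappa_0<\kappa_1<\dots<\kappa_n=1.$$
Put
$$m_k=\Pi_k(\rho),\qquad \eta_k=\frac1{L_k}-\kappa_k=\frac1{K_k}-\kappa_{k+1}.$$
For $k<n$ we have $\eta_k>0$, because $K_k<1$. Also $L_km_{k+1}=K_km_k$.

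Given data $u_0,\dots,u_n$, consider the following linear system in the unknowns $\xi_k,\psi_k$ ($0\le k\le n$) and $w_k$ ($0\le k<n$):

$$\xi_k-\xi_{k+1}=b_kw_k, \tag{2.9}$$

$$u_k=\psi_k+\eta_kL_kw_k+\rho\kappa_kc_k\xi_k, \tag{2.10}$$

$$u_k=\psi_{k+1}+\eta_kK_kw_k-\rho\kappa_{k+1}a_k\xi_{k+1}, \tag{2.11}$$

for $0\le k<n$, together with

$$\psi_0=0,\qquad\psi_n=u_n. \tag{2.12}$$

For $0\le k\le n$ we write $\phi_k=\xi_k/m_k$ and $f_k=\phi_k-\phi_{k+1}$, where $\phi_{n+1}=0$.

**Lemma 2.5.** *For every $u\in\mathbb R^{n+1}$ the system has a unique solution, and $f=\Lambda u$ for a symmetric matrix $\Lambda$ with nonpositive off-diagonal entries and nonnegative row sums.*

*Proof.* *Step 1: symmetry.* Prescribing $f$ is the same as prescribing $\xi$. The system then determines $w$, and successively $u_0,\psi_1,u_1,\dots,\psi_n,u_n$. Thus $u=Gf$ for some matrix $G$.

Put $\tau_k=\eta_kK_km_k/b_k=\eta_kL_km_{k+1}/b_k$. Substituting $w_k=(m_k\phi_k-m_{k+1}\phi_{k+1})/b_k$ into (2.10) and (2.11) gives
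$$u_k-\tau_kf_k=\psi_k+A_k\phi_k=\psi_{k+1}+A'_{k+1}\phi_{k+1}\qquad(k<n)$$
for some constants $A_k,A'_{k+1}$. Set $\tau_n=A_n=A_0'=0$. Then (2.12) yields $u_k-\tau_kf_k=\sum_{i\le k}(A_i-A_i')\phi_i$ for all $k\le n$. Since $\phi_i=\sum_{l\ge i}f_l$,
$$G_{kl}=\tau_k\delta_{kl}+\sum_{i\le\min\{k,l\}}(A_i-A_i'),$$
which is symmetric.

*Step 2: invertibility.* Suppose that $u_0=\dots=u_{l-1}=0$ and $\psi_0=0$. Equations (2.9)–(2.11) for $k<l$ determine their unknowns as multiples of $\xi_0$. Take $\xi_0=1$. If $\xi_k>0$ and $\psi_k\ge0$, then (2.10), (2.9) and (2.11) give in turn
$$w_k\le0,\qquad\xi_{k+1}\ge\xi_k,\qquad\psi_{k+1}>0.$$
Since $m_{k+1}<m_k$, we also get $f_k<0$ for $k<l$.

With $l=n$, this shows that $u=0$ forces $\xi_0=0$, and then $f=0$. So $\Lambda=G^{-1}$ exists.

*Step 3: row sums.* Solve (2.9)–(2.11) backwards with $u=0$, $\psi_n=0$ and $\xi_n=1$, ignoring the condition on $\psi_0$. Equations (2.11), (2.9) and (2.10) give in turn $w_k>0$, $\xi_k>0$ and $\psi_k<0$ for $k=n-1,\dots,0$. Define $v_k$ by
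$$\xi_k=(v_k+c_k)w_k,\qquad\text{so that}\qquad\xi_{k+1}=(v_k-a_k)w_k.$$
Then $-\psi_k/\xi_k$ equals $F_k^+(v_k)$ for $k<n$ and equals $F_k^-(v_{k-1})$ for $k\ge1$, where
$$F_k^+(v)=\frac{\eta_kL_k}{v+c_k}+\rho\kappa_kc_k=\frac{1-\kappa_k+\rho\kappa_kc_k(v-1)}{v+c_k},$$
$$F_k^-(v)=\frac{\eta_{k-1}K_{k-1}}{v-a_{k-1}}-\rho\kappa_ka_{k-1}=\frac{1-\kappa_k-\rho\kappa_ka_{k-1}(v-1)}{v-a_{k-1}}.$$
These functions are strictly decreasing for $v>-c_k$ and $v>a_{k-1}$, respectively. From $\psi_n=0$ and $\kappa_n=1$ we get $v_{n-1}=1$.

Let $1\le k<n$ and $r\ge1$, and suppose that $v_k\le r$. Then $F_k^-(v_{k-1})=F_k^+(v_k)\ge F_k^+(r)$. This has two consequences.

(a) We have $v_{k-1}\le r+a_{k-1}+c_k$, because
$$F_k^+(r)\ge\frac{1-\kappa_k}{r+c_k}\ge F_k^-(r+a_{k-1}+c_k).$$

(b) If $\rho\kappa_kr(r-1)\ge1-\kappa_k$, then $v_{k-1}\le r$, because in that case
$$F_k^+(r)\ge\frac{1-\kappa_k}{r}\ge F_k^-(r).$$

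Put $U=1/(\rho S)$ and $R=U-B$. Since $U\ge4B\ge12$, we have $R\ge\frac34U$ and $R-1\ge\frac23U$. Hence $R(R-1)\ge U^2/2$. For $k\ge n_*$, (2.8) and $\mu\le2S^2\le\sigma_k$ give $\kappa_k\ge2S^2\rho(1-\kappa_k)$. Therefore
$$\rho\kappa_kR(R-1)\ge1-\kappa_k\qquad(k\ge n_*).$$
Starting from $v_{n-1}=1$, (b) gives $v_k\le R$ for $k\ge n_*-1$. Then (a) gives $v_k\le R+B=U$ for all $k$.

In particular $\rho s_kv_k\le1$, and so for $k<n$,
$$K_km_kf_k=K_k\xi_k-L_k\xi_{k+1}=b_kw_k(1+\rho a_kc_k-\rho s_kv_k)\ge0.$$
Also $f_n=1/m_n>0$.

Now add the positive number $-\psi_0$ to every $u_k$ and every $\psi_k$. The result solves the full system with $u=-\psi_0\mathbf 1$ and the same $f$. Thus $\Lambda\mathbf 1\ge0$.

*Step 4: off-diagonal entries.* Let $u$ be the $l$-th unit vector. By symmetry, its solution satisfies $\xi_0=\sum_kf_k=(\Lambda\mathbf 1)_l\ge0$. Step 2 now gives $\Lambda_{kl}=f_k\le0$ for $k<l$, and symmetry gives the remaining entries. ∎

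Applying Lemma 2.5 in each coordinate, we can solve the system for data $u_k$ in a Hilbert space, and again $f_k=\sum_l\Lambda_{kl}u_l$. For such a solution put $Q_0=-\|\xi_0\|^2$ and
$$Q_k=\frac{\|\psi_k\|^2}{\rho\kappa_k}-\langle\psi_k,\xi_k\rangle-(1-\kappa_k)\|\xi_k\|^2\qquad(1\le k\le n).$$

**Lemma 2.6.** *For $0\le k<n$,*
$$\big\langle u_k,(1+2c_k)\phi_k-(1-2a_k)\phi_{k+1}\big\rangle\ge\frac{Q_{k+1}}{m_{k+1}}-\frac{Q_k}{m_k}.$$

*Proof.* We drop the index $k$ from $a,c,K,L,\eta,u,w$. Put $\varepsilon=u-w$ and $\omega=\xi_k-cw=\xi_{k+1}+aw$, and let
$$\Omega=\frac{\|w\|^2}\rho-\langle w,\omega\rangle+\|\omega\|^2=\frac{L\|w\|^2}\rho-(1+2c)\langle w,\xi_k\rangle+\|\xi_k\|^2.$$
With $g=Lw-\rho c\xi_k$, equation (2.10) reads $\psi_k=\varepsilon+\kappa_kg$. Direct expansion gives
$$\frac{\|g\|^2}\rho-\langle g,\xi_k\rangle+\|\xi_k\|^2=L\Omega.$$
Hence
$$Q_k=\kappa_kL\Omega-\|\xi_k\|^2+\Big\langle\varepsilon,\frac{2L}\rho w-(1+2c)\xi_k\Big\rangle+\frac{\|\varepsilon\|^2}{\rho\kappa_k}.$$
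For $k=0$ we have $\varepsilon=0$, and the last term is read as $0$.

Using $\kappa_kL=1-\eta L$ and the second expression for $\Omega$, we obtain
$$Q_k+(1+2c)\langle u,\xi_k\rangle=L\Big(\frac{\|u\|^2}\rho-\eta\Omega+\frac{\eta\|\varepsilon\|^2}{\rho\kappa_k}\Big).$$
The same computation, starting from (2.11) and with $-a,K$ in place of $c,L$, gives
$$Q_{k+1}+(1-2a)\langle u,\xi_{k+1}\rangle=K\Big(\frac{\|u\|^2}\rho-\eta\Omega+\frac{\eta\|\varepsilon\|^2}{\rho\kappa_{k+1}}\Big).$$
Divide these identities by $m_k$ and $m_{k+1}$, respectively, and subtract. Since $L/m_k=K/m_{k+1}$ and $\kappa_k<\kappa_{k+1}$, the assertion follows. ∎

### 2.4. Proof of Theorem 1.3

**(i)** Sufficiency is a case of Theorem 1.4(ii). For necessity, let $T$ be the rotation of the plane through an angle $\theta\in(0,\pi]$, and put $\rho=2-2\cos\theta$. Its only fixed point is $0$. By (2.1) and (2.4),

$$\|x_n\|^2=\Pi_n(\rho)\|x_0\|^2,\qquad\|x_n-Tx_n\|^2=\rho\,\Pi_n(\rho)\|x_0\|^2. \tag{2.13}$$

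If $\{\sigma_n\}$ is bounded, then $\inf_n\Pi_n(2)>0$ by Lemma 2.2. So for $\theta=\pi/2$ and $x_0\ne0$, the iterates stay away from $0$.

**(ii)** Let $p\in Fix(T)$, and translate so that $p=0$. Fix $n$ with $\sigma_n\ge\Theta$, and take $\rho$ as in Section 2.3. For $k<n$, let $y_k$ and $u_k$ be as in Lemma 2.1. For the last index, use instead $y_n=x_n$ and $u_n=x_n-Tx_n$.

Put $h_k=y_k+Ty_k$. Nonexpansiveness says that
$$\langle u_k,h_k\rangle=\|y_k\|^2-\|Ty_k\|^2\ge0,$$
$$\langle u_k-u_l,h_k-h_l\rangle=\|y_k-y_l\|^2-\|Ty_k-Ty_l\|^2\ge0.$$
Solve (2.9)–(2.12) with the data $u_0,\dots,u_n$. By Lemma 2.5,

$$\sum_{k=0}^n\langle f_k,h_k\rangle=\sum_k(\Lambda\mathbf 1)_k\langle u_k,h_k\rangle-\sum_{k<l}\Lambda_{kl}\langle u_k-u_l,h_k-h_l\rangle\ge0. \tag{2.14}$$

For $k<n$, (2.1) gives $h_k=2x_k-(1+2c_k)u_k=2x_{k+1}-(1-2a_k)u_k$. Together with Lemma 2.6, this yields
$$\langle f_k,h_k\rangle\le2\langle\phi_k,x_k\rangle-2\langle\phi_{k+1},x_{k+1}\rangle+\frac{Q_k}{m_k}-\frac{Q_{k+1}}{m_{k+1}}.$$
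For the last index,
$$\langle f_n,h_n\rangle=2\langle\phi_n,x_n\rangle-\frac{\langle u_n,\xi_n\rangle}{m_n},\qquad Q_n=\frac{\|u_n\|^2}\rho-\langle u_n,\xi_n\rangle.$$
Summing and using (2.14), we obtain
$$0\le2\langle\xi_0,x_0\rangle-\|\xi_0\|^2-\frac{\|u_n\|^2}{\rho m_n}\le\|x_0\|^2-\frac{\|u_n\|^2}{\rho m_n}.$$
Thus
$$\|x_n-Tx_n\|^2\le\rho\,\Pi_n(\rho)\|x_0-p\|^2\le W_n\|x_0-p\|^2,$$
which proves (1.4). By (2.13), a rotation gives equality. The bounds (1.5) were proved in Lemma 2.2.

**(iii)** Hundal [12] constructed a closed hyperplane $V\ni0$ and a closed convex cone $\mathcal K$ in $\ell^2$ whose alternating projections, from a suitable point, converge weakly to $0$ but not in norm. Let $T=P_VP_{\mathcal K}$ on the space $V\cong\ell^2$. Then $T0=0$, and there is an orbit $q_j=T^jq_0$ with
$$q_j\rightharpoonup0,\qquad\|q_j\|\downarrow\epsilon>0.$$

We first estimate the increments of this orbit. On $V$, the convex function $\Phi=\frac12\operatorname{dist}(\cdot,\mathcal K)^2$ has the $1$-Lipschitz gradient $I-T$, and $\Phi(0)=0$. Hence
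$$\Phi(q_{j+1})\le\Phi(q_j)-\tfrac12\|q_j-q_{j+1}\|^2,\qquad\Phi(q_j)\le\langle q_j-q_{j+1},q_j\rangle.$$
It follows that $2\Phi(q_{j+1})\le\|q_j\|^2-\|q_{j+1}\|^2$, and so $2j\Phi(q_j)\le\|q_0\|^2$. Since the increments are nonincreasing in norm,

$$j\|q_{2j}-q_{2j+1}\|^2\le2\Phi(q_j)\le\|q_0\|^2/j. \tag{2.15}$$

Let $N\ge2$ be even, and put $x_0=q_N$ and $l_i=2^iN$. Suppose that $\sum t_k=\infty$. Since $t_k\le b_k\le1/\lambda$, we can choose $0=n_0<n_1<\cdots$ with
$$l_i\le\sum_{n_i\le k<n_{i+1}}b_k\le l_i+1/\lambda.$$
Apply the steps with indices $n_i\le k<n_{i+1}$ to the point $q_{l_i}$. By Lemma 2.4 and (2.15), the distance of the result from $q_{l_{i+1}}$ is at most
$$\Big(\frac1\lambda+\sqrt{S(l_i+1/\lambda)}\Big)\frac{2\|q_0\|}{l_i}\le\frac M{\sqrt{l_i}},$$
where $M$ depends only on $\lambda$ and $\|q_0\|$. Each step is nonexpansive, so these errors add:
$$\|x_{n_i}-q_{l_i}\|\le4M/\sqrt N\qquad\text{for all }i.$$

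If $x_n\to x$ in norm, then $\limsup_i\|q_{l_i}-x\|\le4M/\sqrt N$. Weak lower semicontinuity of the norm gives $\|x\|\le4M/\sqrt N$, and therefore $\epsilon\le8M/\sqrt N$. Any even $N>(8M/\epsilon)^2$ makes this impossible, and this choice does not depend on the steps. ∎

## 3. Concluding remarks

(1) Theorem 1.3(ii) answers Xu's question on IMR and KM in the worst-case sense. For $\lambda=\frac12$ and $0<\rho\le3$, we have $K_k/L_k<1-t_k(1-t_k)\rho$, since this inequality reduces to $2(1-t_k)\rho<(2-t_k)(3-t_k)$. The extremal $\rho$ for IMR is at most $\frac1{12}$. So once $\sum_{k<n}2t_k/(2-t_k)\ge14$, the worst-case residual of IMR in Hilbert spaces is strictly smaller than that of KM with the same steps. For a constant step $t$, the ratio of the squared worst-case residuals tends to $(1-t)(2-t)/2$. This comparison counts iterations and ignores the cost of solving the implicit equation.

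(2) Some threshold is needed in Theorem 1.3(ii). On $\mathbb R$, take $Tx=x-\max\{-1,\min\{2x,1\}\}$ and $x_0=2$. Run IMR with $n$ equal steps for which $\sigma_n=\frac32$. Then $x_n=\frac12$ and $|x_n-Tx_n|^2=\frac14|x_0|^2$, whereas $W_n\to2/(3e)<\frac14$ as $n\to\infty$. Thus $14$ cannot be replaced by $\frac32$. We have not determined the least threshold, or the exact worst case below it.

(3) For IMR in general Banach spaces, Theorem 1.4 determines the worst-case residual only within a factor $2$. We leave the exact constant open.
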